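# Message Transmission over Classical-Quantum Channels with an Informed Jammer: Which Correlations Are a Resource, and How Weak They May Be

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which classical correlations help on a finite arbitrarily varying classical-quantum channel whose jammer knows the codeword. The correlation may be any sequence of pairs of finite random variables hidden from the jammer, and the sender may randomize locally. We attach to it a number $\tau\in[0,\infty]$ that does not depend on the channel. The correlation achieves the randomness assisted capacity on every channel if and only if $\tau=0$. It improves on the deterministic capacity on no channel if and only if $\tau=\infty$. If the sender's share has $o(n)$ bits, where $n$ is the block length, one of these two cases holds. Without this restriction, intermediate capacities occur.

As an application, we consider samples of a memoryless source whose mutual information $I$ may depend on $n$. The alphabets are fixed, and the probabilities of the sender's letters are bounded away from zero. Such a source is useless unless $nI\to\infty$, and then the threshold for the number of samples is asymptotically $\log(nI)/I$. In particular, with one sample per channel use, the randomness assisted capacity is achieved however slowly the total mutual information $nI$ diverges. A perfectly shared key needs about $\log n$ bits to be of any help.

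## I. INTRODUCTION

A classical-quantum channel turns classical letters into quantum states. Its capacity was found in [18] and [24]. In the arbitrarily varying channel of [9], a jammer selects the channel anew for every letter. The classical-quantum version (AVCQC) was studied in [3].

What can be sent over such a channel depends on what its users share. For a jammer who does not see the codeword, Ahlswede [2] proved that the deterministic capacity is either zero or equal to the randomness assisted capacity. Ahlswede and Cai [4] showed that common randomness can be replaced by any memoryless source with dependent components. Boche and Nötzel [12] extended this to quantum channels, and [22] is a recent treatment of bosonic channels.

The picture changes when the jammer is *informed*, that is, when he sees the codeword. The deterministic capacity $C_d$ then contains the zero-error capacity as a special case [1]. It can lie strictly between zero and the randomness assisted capacity $C^*$ [10]. Langberg [21] and Sarwate and Gastpar [23] achieved $C^*$ on classical channels with $O(\log n)$ shared bits. For classical channels in which the state determines the noise, Bhattacharya, Budkuley and Jaggi [8] showed that about $\log n$ shared bits are necessary and sufficient when $C_d<C^*$. Boche, Cai and Cai determined $C^*$ for AVCQCs in [10]. In [11] they showed that $O(\log n)$ samples of any fixed source with positive mutual information achieve it.

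Thus a correlation may be weak, and it may be scarce. The analysis in [11] fixes the source before the block length grows, so it does not say how weak, or how weakness and scarcity trade against each other. We ask which correlations, memoryless or not, are a resource at all.

Our answer is a criterion on the correlation alone. The sender discloses something about her share, and this induces a posterior distribution of the receiver's share. What matters is whether this posterior can escape every crude description by $\delta n$ bits, for some $\delta>0$. Let $\tau$ be the least rate of disclosure for which it does. For classical correlations hidden from the jammer, and a sender who may randomize locally, Theorem 1 states that the assisted capacity $C$ of every AVCQC with input alphabet $\mathcal X$ satisfies
$$\max\{C_d,\;C^*-\tau\}\;\le\; C\;\le\;\max\{C_d,\;\log|\mathcal X|-\tau\}.$$
This gives a dichotomy in the spirit of Ahlswede's. A correlation in which the sender holds $o(n)$ bits yields either $C^*$ on all channels or $C_d$ on all channels.

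As an application we consider $l$ samples of a memoryless source with mutual information $I=I_n$. The alphabets are fixed and the sender's marginal is bounded below. Theorem 2 shows that $nI\to\infty$ is necessary, and that the transition from $C_d$ to $C^*$ then takes place at
$$l\,I\approx\log(nI).$$
So the total mutual information required decreases when the correlation is diluted. For example, let the sender hold $n$ fair bits, and let the receiver see each of them independently with probability $\theta_n$, at positions unknown to the sender. Then $C^*$ is achieved as soon as the expected number $n\theta_n$ of bits he sees tends to infinity. If the sender knew the positions, he would need to see about $\log n$ bits.

As a second application we construct correlations with any prescribed $\tau\in(0,\infty)$, and show that they can give capacities strictly between $C_d$ and $C^*$. For such $\tau$ we obtain bounds only. Entangled resources are not treated.

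## II. DEFINITIONS AND COMMUNICATION MODELS

### A. Basic Notations

All alphabets are finite, all Hilbert spaces are finite-dimensional, and logarithms have base 2. We write $[M]=\{1,\dots,M\}$, and we discard values of probability zero. Relative entropy is denoted by $D(P\|Q)$. We put $\chi^2(P\|Q)=\sum_b(P(b)-Q(b))^2/Q(b)$, so that $\|P-Q\|_1^2\le\chi^2(P\|Q)$.

The *overlap* of two nonnegative functions on a finite set is
$$\operatorname{ov}(f,g):=\sum_b\min\{f(b),g(b)\}.$$
For probability distributions it equals $1-\frac12\|f-g\|_1$. We use Pinsker's inequality $D(P\|Q)\ge\frac{\log e}{2}\|P-Q\|_1^2$ and the Bretagnolle–Huber inequality $\operatorname{ov}(P,Q)\ge\frac12 2^{-D(P\|Q)}$. We also use the Chernoff bound: if $Z$ is a sum of independent $[0,1]$-valued random variables and $\mathbb EZ\le\mu$, then
$$\Pr\{Z\ge t\}\le(e\mu/t)^t\qquad(t>0).\tag{1}$$

### B. Communication Scenarios

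**Definition 1.** An AVCQC $\mathcal W$ is a family of density operators $\rho(x,s)$, $x\in\mathcal X$, $s\in\mathcal S$, on a Hilbert space $\mathcal H$. An input word $\mathbf x\in\mathcal X^n$ and a state sequence $\mathbf s\in\mathcal S^n$ produce the output $\rho(\mathbf x,\mathbf s):=\bigotimes_{i=1}^n\rho(x_i,s_i)$.

**Definition 2.** A *resource* $\mathfrak R$ is a sequence of pairs of random variables $(A_n,B_n)$ with finite alphabets $\mathcal A_n,\mathcal B_n$. At block length $n$ the sender observes $A_n$ and the receiver observes $B_n$. The jammer observes neither.

We usually omit the index $n$.

**Definition 3.** An $(n,M)$ code assisted by $(A,B)$ consists of a stochastic encoder $E(\mathbf x|j,a)$ and, for every $b$, a measurement $\{D_j^b:j\in[M]\}$ on $\mathcal H^{\otimes n}$. Let $J$ be uniform on $[M]$ and independent of $(A,B)$, and let $\mathbf X$ be drawn from $E(\cdot|J,A)$. The error with an informed jammer is
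$$P_e:=\sum_{\mathbf x}\max_{\mathbf s}\sum_{j,b}\Pr\{J=j,\mathbf X=\mathbf x,B=b\}\operatorname{tr}\rho(\mathbf x,\mathbf s)(\mathbb I-D_j^b).\tag{2}$$
The capacity $C(\mathcal W;\mathfrak R)$ is the supremum of the rates $R$ for which there are $(n,M_n)$ codes with $M_n\ge2^{nR}$ for all large $n$ and $P_e\to0$.

This is the error criterion of [11]. We allow local randomness at the sender, which the two-part code of [11] also uses. It is enough to construct positive operators with $\sum_jD_j^b\le\mathbb I$, since the remainder can be added to any one of them.

The *deterministic capacity* $C_d(\mathcal W)$ is defined in the same way, with no resource and a deterministic encoder. In such a code at most a fraction $2P_e$ of the messages share their codeword with another message. Removing them, and then the worse half of the rest, shows that $C_d$ is also the capacity under the maximal error criterion.

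The *randomness assisted capacity* $C^*(\mathcal W)$ is the supremum of $C(\mathcal W;\mathfrak R)$ over resources with $A_n=B_n$. Local randomness can be made part of the shared key, and the key can be approximated by a function of a uniform one. So this is the capacity determined in [10, Theorems 1 and 2]:
$$C^*(\mathcal W)=\max_P\min_\Theta\chi(P;\bar\rho_\Theta),\qquad\bar\rho_\Theta(x):=\sum_s\Theta(s|x)\rho(x,s).\tag{3}$$
Here $\chi$ is the Holevo quantity, $P$ ranges over input distributions, and $\Theta$ ranges over conditional distributions. Giving $(A,B)$ to both users shows that $C_d\le C(\mathcal W;\mathfrak R)\le C^*\le\log|\mathcal X|$.

### C. Code Concepts and Resources

**Definition 4.** A *disclosure* is a finite random variable $U$ such that $U-A-B$ is a Markov chain. We write $P_u:=P_{B|U=u}$. Its *leakage* is
$$L(U):=\log\sum_u\max_aP_{U|A}(u|a).$$

This is the maximal leakage of [20]. It satisfies
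$$\mathbb E\,\frac{P_{U|A}(U|A)}{P_U(U)}=\sum_{u,a}P_{U|A}(u|a)P_{A|U}(a|u)\le2^{L(U)}\le|\mathcal A|.\tag{4}$$
By Jensen's inequality, $I(U;A)\le L(U)$.

**Definition 5.** For $N\ge1$ let
$$\Phi_N(U):=\max_{\mathcal Q}\ \mathbb E\max_{Q\in\mathcal Q}\operatorname{ov}(P_U,Q),$$
where $\mathcal Q$ ranges over the families of at most $N$ distributions on $\mathcal B$. A sequence of disclosures $(U_n)$ is *incompressible* if $\Phi_{2^{\delta n}}(U_n)\to0$ for some $\delta>0$. The *overhead* of $\mathfrak R$ is
$$\tau(\mathfrak R):=\inf\Big\{\limsup_{n\to\infty}\tfrac1nL(U_n):\ (U_n)\text{ is incompressible}\Big\},$$
with $\inf\emptyset=\infty$.

## III. MAIN RESULTS AND PROOFS

### A. Coding without Generating Common Randomness

#### 1. Proof Concepts

The code of [11] first establishes a secret key with polynomially many values. We cannot proceed in this way, because our resources may have far less than $\log n$ bits of mutual information. Instead, each codeword will stand for a *list* of disclosures, and the jammer does not know which entry is the true one. The receiver ranks the codewords by how well their lists explain $B$.

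Three earlier ideas enter here. Resolving a small ambiguity by authentication is due to Langberg [21]. Random lists come from the theory of identification [5], [17], whose relation to authentication is discussed in [7]. The encoder is a likelihood encoder [14].

For the converse, we let the receiver replace $B$ by a short table of samples. This is Ahlswede's elimination technique [2], applied to the posterior distribution of $B$. A change of measure then makes one table work for many codewords at once.

#### 2. Tests and Tags

The first lemma concerns only the channel. It takes the place of list decoding.

**Lemma 1.** Let $0<R_0<C^*(\mathcal W)$. There are a constant $K$ and numbers $\epsilon_n\to0$ with the following property. For all large $n$ and every set $\mathcal C$ with $|\mathcal C|\le2^{nR_0}$, there are words $\mathbf x_c$ and operators $0\le\Lambda_c\le\mathbb I$, $c\in\mathcal C$, such that
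$$\max_{c,\mathbf s}\operatorname{tr}\rho(\mathbf x_c,\mathbf s)(\mathbb I-\Lambda_c)\le\epsilon_n,\qquad\max_{\mathbf x,\mathbf s}\sum_{c}\operatorname{tr}\rho(\mathbf x,\mathbf s)\Lambda_c\le K.$$

*Proof:* Choose $\beta>0$ with $R_0+\beta<C^*$. Take randomness assisted codes with $M_0\ge2^{n(R_0+\beta)}$ messages and errors $e_n\to0$. Put $\Lambda(\mathbf x):=\mathbb E[D_J^B\mid\mathbf X=\mathbf x]$. Since $J$ and $B$ are independent, $\mathbb E\Lambda(\mathbf X)=\mathbb I/M_0$. By (2),
$$\mathbb E\max_{\mathbf s}\operatorname{tr}\rho(\mathbf X,\mathbf s)(\mathbb I-\Lambda(\mathbf X))=e_n.$$
Condition $\mathbf X$ on the event that this maximum is at most $\epsilon_n:=\sqrt{e_n}$. For large $n$ the event has probability at least $1/2$, so the conditional mean of $\Lambda(\mathbf X)$ is at most $2\mathbb I/M_0$.

Draw the $\mathbf x_c$ independently from the conditional distribution, and set $\Lambda_c:=\Lambda(\mathbf x_c)$. The first inequality holds by construction. For fixed $(\mathbf x,\mathbf s)$, the sum in the second inequality has independent terms in $[0,1]$ and mean at most $2^{1-n\beta}$. If $K\ge2e$, then by (1) it exceeds $K$ with probability at most $2^{-n\beta K}$. Choose $K$ so that also $\beta K>\log(|\mathcal X||\mathcal S|)$, and take a union bound. ∎

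The second lemma concerns only the resource. It attaches a tag to each message in such a way that different message–tag pairs have almost disjoint posteriors.

**Lemma 2.** Let $(U_n)$ be incompressible, and let $R>0$ and $R'>\limsup\frac1nL(U_n)$. Put $M=\lceil2^{nR}\rceil$, $M'=\lceil2^{nR'}\rceil$ and $\mathcal C=[M]\times[M']$. For every $\epsilon>0$ and all large $n$ there are a stochastic map $F(t|j,a)$ into $[M']$ and functions $f_c\ge0$ on $\mathcal B$, with $\sum_bf_c(b)\le1$, such that
$$\operatorname{ov}(f_c,f_{c'})\le\epsilon\qquad\text{for all }c\ne c',\tag{5}$$
$$\sum_{c,b}\Big(\Pr\{(J,T)=c,\,B=b\}-\frac{f_c(b)}{|\mathcal C|}\Big)^+\le\epsilon.\tag{6}$$
Here $J$ is uniform on $[M]$ and independent of $(A,B)$, and $T$ is drawn from $F(\cdot|J,A)$.

*Proof:* Let $\delta$ be as in Definition 5, and put $\eta:=\Phi_{2^{\delta n}}(U)^{1/2}$. Then $\eta\to0$.

**Removing common posteriors.** Start with the set $\mathcal G$ of all values of $U$. As long as some distribution $Q$ satisfies $\Pr\{U\in\mathcal G,\operatorname{ov}(P_U,Q)\ge\eta\}>2^{-\delta n}$, remove these values from $\mathcal G$. There are fewer than $2^{\delta n}$ steps. Hence the total probability removed is at most $\Phi_{2^{\delta n}}(U)/\eta=\eta$. At the end,
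$$\Pr\{U\notin\mathcal G\}\le\eta,\qquad\sup_Q\Pr\{U\in\mathcal G,\ \operatorname{ov}(P_U,Q)\ge\eta\}\le2^{-\delta n}.\tag{7}$$

**Definition of the lists.** Fix integers $h>2(R+R')/\delta$ and $r\ge2h/\epsilon$. Draw $u_{c,i}$, for $c\in\mathcal C$ and $i\in[r]$, independently with the distribution of $U$. Put
$$Q_c:=\frac1r\sum_iP_{u_{c,i}},\qquad f_c:=\frac1r\sum_{i:\,u_{c,i}\in\mathcal G}P_{u_{c,i}}.$$
Fix $c\ne c'$, and call $i$ *bad* if $u_{c,i}\in\mathcal G$ and $\operatorname{ov}(P_{u_{c,i}},Q_{c'})\ge\eta$. Condition on the list of $c'$. By (7), the probability of $h$ or more bad indices is at most $r^h2^{-\delta nh}$. By the choice of $h$, with probability tending to one no pair $(c,c')$ has $h$ bad indices. In that case, since the overlap is monotone and subadditive,
$$\operatorname{ov}(f_c,f_{c'})\le\sum_{i:\,u_{c,i}\in\mathcal G}\operatorname{ov}\big(\tfrac1rP_{u_{c,i}},Q_{c'}\big)\le\frac hr+r\eta\le\epsilon$$
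for large $n$. This is (5).

**Definition of the tag.** Let
$$\mu_j(t,a):=\frac1{M'r}\sum_iP_{A|U}(a|u_{(j,t),i}),\qquad\mu_j(a):=\sum_t\mu_j(t,a).$$
Set $F(t|j,a):=\mu_j(t,a)/\mu_j(a)$, with an arbitrary choice when $\mu_j(a)=0$.

If $A$ had the distribution $\mu_j$, then $(T,B)$ given $J=j$ would have the distribution $Q_{(j,t)}(b)/M'$. Hence the left side of (6) is at most
$$\frac1M\sum_j\|\mu_j-P_A\|_1+\frac1{|\mathcal C|}\sum_{c,b}\big(Q_c(b)-f_c(b)\big).$$
The second term has expectation at most $\eta$. The distribution $\mu_j$ on $\mathcal A$ is an average of $M'r$ independent terms with mean $P_A$. So (4) gives
$$\mathbb E\,\chi^2(\mu_j\|P_A)\le\frac1{M'}\sum_{u,a}\frac{P_U(u)P_{A|U}(a|u)^2}{P_A(a)}\le\frac{2^{L(U)}}{M'}\to0.$$
By Markov's inequality, (6) also holds with probability tending to one. Some realization therefore satisfies both (5) and (6). ∎

#### 3. A Bound for Deterministic Codes

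The converse will produce deterministic codes only for some block lengths, and with a small fixed error. The following standard concatenation argument shows that this suffices.

**Lemma 3.** Let $0<\lambda<1/4$. If a deterministic $(n,M)$ code has error at most $\lambda$ for every message and every state sequence, then
$$(1-4\lambda)\log M\le nC_d(\mathcal W)+1.$$

*Proof:* A Hamming ball of radius $4\lambda m$ in $[M]^m$ has at most $2^mM^{4\lambda m}$ elements. So there is an outer code of length $m$, minimum distance greater than $4\lambda m$, and size at least $2^{-m}M^{(1-4\lambda)m}$.

Send its letters with the given code, and measure each block separately. For every codeword and state sequence, the blocks are decoded wrongly independently, each with probability at most $\lambda$. By Chebyshev's inequality, fewer than $2\lambda m$ blocks are wrong except with probability at most $1/(\lambda m)$. Minimum distance decoding then succeeds. Let $m\to\infty$, padding the block lengths that are not multiples of $n$. ∎

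### B. Correlation Assisted Capacity for an Arbitrary Resource

**Theorem 1.** For every AVCQC $\mathcal W$ and every resource $\mathfrak R$,
$$\max\{C_d(\mathcal W),\,C^*(\mathcal W)-\tau(\mathfrak R)\}\le C(\mathcal W;\mathfrak R)\le\max\{C_d(\mathcal W),\,\log|\mathcal X|-\tau(\mathfrak R)\}.$$

The upper bound requires no formula for $C_d$. It shows that a code which beats $C_d$ on one channel contains an incompressible disclosure. By the lower bound, this disclosure can then be used on any other channel.

*Proof:* We write $\tau=\tau(\mathfrak R)$.

**Direct part.** Ignoring the resource achieves $C_d$. Let $R>0$ satisfy $R+\tau<C^*$. Choose $R'>\tau$ with $R+R'<C^*$, and an incompressible sequence with $\limsup\frac1nL(U_n)<R'$. Fix $\epsilon>0$. Apply Lemma 2, and apply Lemma 1 to the same set $\mathcal C$, with $R+R'<R_0<C^*$. The sender draws $T$ from $F(\cdot|J,A)$ and transmits $\mathbf x_{(J,T)}$.

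Given $b$, the receiver orders $\mathcal C$ by decreasing $f_c(b)$, breaking ties arbitrarily. Let $S_c^b$ be the sum of the $\Lambda_{c'}$ over all $c'$ that precede $c$. With $\theta:=\sqrt\epsilon$ and $\zeta(y):=y/(y+\theta)$, put
$$D_c^b:=\zeta(S_c^b+\Lambda_c)-\zeta(S_c^b),\qquad D_j^b:=\sum_tD_{(j,t)}^b.$$
The function $\zeta$ is operator monotone, so $D_c^b\ge0$. The sum over $c$ telescopes and is at most $\mathbb I$. We have $\zeta(y)\le y/\theta$ for $y\ge0$, and $\zeta(y)\ge y-\theta$ for $y\in[0,1]$. Therefore
$$\mathbb I-D_c^b\le\mathbb I-\zeta(\Lambda_c)+\zeta(S_c^b)\le(\mathbb I-\Lambda_c)+\theta\,\mathbb I+\theta^{-1}S_c^b.\tag{8}$$
This plays the role of the Hayashi–Nagaoka inequality [19].

If $c'$ precedes $c$ at $b$, then $f_c(b)=\min\{f_c(b),f_{c'}(b)\}$. Hence (5) and Lemma 1 give, for every $c$ and $\mathbf s$,
$$\sum_bf_c(b)\operatorname{tr}\rho(\mathbf x_c,\mathbf s)S_c^b\le\sum_{c'\ne c}\operatorname{ov}(f_c,f_{c'})\operatorname{tr}\rho(\mathbf x_c,\mathbf s)\Lambda_{c'}\le K\epsilon.$$
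Now let the jammer choose $\mathbf s$ as any function of $c$. By (6) and (8), the error is at most $\epsilon+\epsilon_n+(K+1)\sqrt\epsilon$. Since $K$ does not depend on $\epsilon$, the rate $R$ is achievable.

**Converse.** Suppose that there are codes with $M\ge2^{nR}$ for all large $n$ and errors $\epsilon:=P_e\to0$, where $R>C_d$. We show that $\tau\le\log|\mathcal X|-R$, which gives the upper bound. Choose $\lambda\in(0,1/4)$ and an arbitrarily small $\delta>0$ with
$$(1-4\lambda)(R-3\delta)>C_d.\tag{9}$$

**Definition of the disclosure.** Simulating the channel with a fixed state sequence, and then decoding, gives a randomized estimate of $J$ from $(\mathbf X,B)$. So there is a function $\varphi$ with $\Pr\{\varphi(\mathbf X,B)\ne J\}\le\epsilon$. Since $B-A-(J,\mathbf X)$ is a Markov chain, $B$ can be simulated from $A$. So there is also a function $\psi$ with $\Pr\{\psi(\mathbf X,A)\ne J\}\le\epsilon$.

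Call $j$ *heavy* for $\mathbf x$ if $\Pr\{J=j\mid\mathbf X=\mathbf x\}\ge2^{-\delta n}$. The set $\mathcal J_0(\mathbf x)$ of heavy messages has at most $2^{\delta n}$ elements. Split the other messages greedily into at most $2^{\delta n}+1$ classes $\mathcal J_g(\mathbf x)$, $g\ge1$, each of conditional probability at most $2^{1-\delta n}$. Define
$$U:=\begin{cases}(\mathbf X,g)&\text{if }\psi(\mathbf X,A)=J\in\mathcal J_g(\mathbf X),\\ \perp&\text{if }\psi(\mathbf X,A)\ne J.\end{cases}$$
This is a disclosure. Moreover,
$$\Pr\{U=(\mathbf x,g)\mid A=a\}\le\Pr\{J=\psi(\mathbf x,a)\}=1/M.$$
Thus $2^{L(U)}\le1+|\mathcal X|^n(2^{\delta n}+2)/M$, and
$$\limsup\tfrac1nL(U)\le\log|\mathcal X|-R+\delta.$$

It remains to prove that $\Phi_N(U)\to0$ for $N:=2^{\delta n/2}$. Let $\mathcal Q$ attain $\Phi_N(U)$, and put $m(u):=\max_{Q\in\mathcal Q}\operatorname{ov}(P_u,Q)$. The value $\perp$ contributes at most $\epsilon$ to $\mathbb E\,m(U)$.

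**The classes $g\ge1$.** Let $\mathcal B_{\mathbf x,g}:=\{b:\varphi(\mathbf x,b)\in\mathcal J_g(\mathbf x)\}$. Then
$$m(\mathbf x,g)\le P_{(\mathbf x,g)}(\mathcal B\setminus\mathcal B_{\mathbf x,g})+\sum_{Q\in\mathcal Q}Q(\mathcal B_{\mathbf x,g}).$$
The first terms contribute at most $\Pr\{\varphi(\mathbf X,B)\ne J\}\le\epsilon$ in total. For fixed $\mathbf x$ the sets $\mathcal B_{\mathbf x,g}$ are disjoint, and $\Pr\{U=(\mathbf x,g)\}\le2^{1-\delta n}\Pr\{\mathbf X=\mathbf x\}$. So the second terms contribute at most $2^{1-\delta n}N\to0$.

**The class $g=0$.** Put $w(\mathbf x):=\Pr\{U=(\mathbf x,0)\}$, and consider only words of positive weight $w$. Suppose, for a contradiction, that for some fixed $\eta\in(0,1)$ and infinitely many $n$,
$$\sum_{\mathbf x}w(\mathbf x)\,m(\mathbf x,0)\ge3\eta.$$
Define
$$\tilde D_{\mathbf x}^b:=\sum_{j\in\mathcal J_0(\mathbf x)}D_j^b,\qquad e_{\mathbf x}(b,\mathbf s):=\operatorname{tr}\rho(\mathbf x,\mathbf s)(\mathbb I-\tilde D_{\mathbf x}^b),\qquad\epsilon_{\mathbf x}:=\max_{\mathbf s}\sum_bP_{(\mathbf x,0)}(b)\,e_{\mathbf x}(b,\mathbf s).$$
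By (2), $\sum_{\mathbf x}w(\mathbf x)\epsilon_{\mathbf x}\le\epsilon$. The words with $m(\mathbf x,0)\ge\eta$ have weight at least $2\eta$, and those with $\epsilon_{\mathbf x}>\epsilon/\eta$ have weight at most $\eta$. Hence there are one $Q\in\mathcal Q$ and a set $\mathcal G$ of words, of weight at least $\eta/N$, on which
$$\operatorname{ov}(P_{(\mathbf x,0)},Q)\ge\eta\qquad\text{and}\qquad\epsilon_{\mathbf x}\le\epsilon/\eta.$$
For $\mathbf x\in\mathcal G$, let $\hat P_{\mathbf x}$ be $\min\{P_{(\mathbf x,0)},Q\}$ normalized to a distribution. Then $\hat P_{\mathbf x}\le P_{(\mathbf x,0)}/\eta$ and $\hat P_{\mathbf x}\le Q/\eta$.

Fix $\kappa>0$ with $\kappa\log(1/\eta)<\delta/2$, and let $k:=\lceil\kappa n\rceil$. Call $(b_1,\dots,b_k)$ *good* for $\mathbf x$ if $\frac1k\sum_ie_{\mathbf x}(b_i,\mathbf s)\le\lambda$ for all $\mathbf s$. By (1), a tuple drawn from $\hat P_{\mathbf x}^{\,k}$ fails to be good with probability at most
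$$|\mathcal S|^n\Big(\frac{e\,\epsilon}{\lambda\eta^2}\Big)^{\lambda k}.$$
This is at most $1/2$ for large $n$, because $\epsilon\to0$. A tuple drawn from $Q^k$ is therefore good for $\mathbf x$ with probability at least $\eta^k/2$. By averaging, a single tuple is good for all words of some set $\mathcal G'\subset\mathcal G$ whose weight is at least $\eta^{k+1}/(2N)$. For large $n$ this is at least $2^{-\delta n}$.

Let $\mathcal G''$ be a maximal subset of $\mathcal G'$ for which the sets $\mathcal J_0(\mathbf x)$ are pairwise disjoint, and let $\mathcal J^*$ be the union of these sets. By maximality, every $\mathbf x\in\mathcal G'$ has a heavy message in $\mathcal J^*$. Hence
$$\frac{2^{\delta n}|\mathcal G''|}{M}\ge\Pr\{J\in\mathcal J^*\}\ge2^{-\delta n}\sum_{\mathbf x\in\mathcal G'}\Pr\{\mathbf X=\mathbf x\}\ge2^{-2\delta n}.$$
So $|\mathcal G''|\ge2^{n(R-3\delta)}$.

By disjointness, the operators $\frac1k\sum_i\tilde D_{\mathbf x}^{b_i}$, $\mathbf x\in\mathcal G''$, sum to at most $\mathbb I$. They decode the deterministic code $\mathcal G''$ with maximal error at most $\lambda$. For large $n$ this contradicts Lemma 3 and (9).

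Thus $(U_n)$ is incompressible, and $\tau\le\log|\mathcal X|-R+\delta$. Letting $\delta\to0$ completes the proof. ∎

**Remark 1.** In the direct part the jammer may know the message as well as the codeword. In the converse he knows only the codeword. So Theorem 1 holds in both scenarios of [10].

**Corollary 1.** If $\log|\mathcal A_n|=o(n)$, then either $C(\mathcal W;\mathfrak R)=C^*(\mathcal W)$ for every $\mathcal W$, or $C(\mathcal W;\mathfrak R)=C_d(\mathcal W)$ for every $\mathcal W$. The first case holds exactly when an incompressible sequence of disclosures exists.

*Proof:* By (4), every disclosure has leakage $o(n)$. So $\tau=0$ if an incompressible sequence exists, and $\tau=\infty$ otherwise. Apply Theorem 1. The two cases exclude each other, since there are channels with $C_d<C^*$, as we see next. ∎

The following classical channels $\mathcal W_{q,m}$, with $q\ge3$ and $m\ge0$, are modelled on [10, Example 2]. The input alphabet consists of $\mathbb Z_q$ and $m$ further letters, and the states are $s\in\mathbb Z_q\setminus\{0\}$. The further letters arrive unchanged. An input $x\in\mathbb Z_q$ produces the unordered pair $\{x,x+s\}$. These channels satisfy
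$$C_d\le\log(m+1)<\log(m+q/2)\le C^*,\qquad|\mathcal X|=m+q.\tag{10}$$
For the first inequality, note that two words which agree after all letters of $\mathbb Z_q$ are identified can be turned into the same output. For the last, use (3) with an input distribution that gives each further letter twice the probability of each letter of $\mathbb Z_q$. Then $H(X)=\log(m+q/2)+\Pr\{X\in\mathbb Z_q\}$. For every $\Theta$, the conditional entropy of $X$ given the output is at most $\Pr\{X\in\mathbb Z_q\}$.

**Corollary 2.** Let $\mathfrak R$ be any resource.

1. $C(\mathcal W;\mathfrak R)=C^*(\mathcal W)$ for every $\mathcal W$ if and only if $\tau(\mathfrak R)=0$.
2. $C(\mathcal W;\mathfrak R)=C_d(\mathcal W)$ for every $\mathcal W$ if and only if $\tau(\mathfrak R)=\infty$.

*Proof:* Both "if" statements follow from Theorem 1. If $\mathfrak R$ achieves $C^*$ on every $\mathcal W_{3,m}$, then (10) and the upper bound give $\tau\le\log\frac{m+3}{m+3/2}$ for all $m$. Hence $\tau=0$. If $\tau<\infty$, choose $q$ with $\log q>1+\tau$. Then (10) and the lower bound give $C(\mathcal W_{q,0};\mathfrak R)>0=C_d(\mathcal W_{q,0})$. ∎

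## IV. APPLICATIONS

### A. Few Samples of a Weak Source

#### 1. Capacity Definition and Communication Scenario

For every $n$, let $(V'_n,V_n)$ be a source on fixed alphabets $\mathcal V'\times\mathcal V$. Throughout this subsection we assume that for some $p>0$,
$$\Pr\{V_n'=v'\}\ge p\qquad\text{for all }v'\in\mathcal V'\text{ and all }n.\tag{11}$$
The resource $(A_n,B_n)$ consists of $l_n$ independent samples of $(V'_n,V_n)$. For a source that does not depend on $n$, this is the $(l_n)$-correlation assisted scenario of [11].

Let $\varrho(v',v):=P_{V'V}(v',v)/(P_{V'}(v')P_V(v))$, and let $i:=\log\varrho(V',V)$ be the information density of one sample. Its mean is $I_n=I(V'_n;V_n)$, and we denote its variance by $\sigma_n^2$. When $nI_n>1$, put
$$\Gamma_n:=\log(nI_n),\qquad\Delta_n:=\frac{l_nI_n-\Gamma_n}{\sqrt{\Gamma_n}}.$$

#### 2. Capacity Results

**Lemma 4.** There is a constant $c_0\ge1$, depending only on $p$, with the following properties. First,
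$$I/c_0\le\mathbb E\,i^2\le c_0I,\qquad\mathbb E|i|^3\le c_0I.\tag{12}$$
Second, with $W:=P_{V|V'}$, every $l$ and every distribution $\mu$ on $\mathcal V'^{\,l}$ satisfy
$$D(\mu W^l\,\|\,P_V^l)\le c_0I\cdot D(\mu\,\|\,P_{V'}^l).\tag{13}$$

*Proof:* All implied constants depend only on $p$. Let $\mathbb E_0$ denote expectation under $P_{V'}\times P_V$, and put $\xi:=\mathbb E_0(\varrho-1)^2$. We have $0\le\varrho\le1/p$. On $[0,1/p]$, the function $y\log y-(y-1)\log e$ lies between two positive multiples of $(y-1)^2$. Its $\mathbb E_0$-mean at $y=\varrho$ is $I$, so $I\asymp\xi$. On the same interval, $y|\log y|^k=O((y-1)^2)$ for $k=2,3$. This gives the upper bounds in (12).

For the lower bound, let $m_v:=\max_{v'}\varrho(v',v)-1\in[0,1/p]$. Since $\sum_{v'}P_{V'}(v')(\varrho(v',v)-1)=0$, we have $|\varrho(v',v)-1|\le m_v/p$. Thus $\xi\le\mathbb E\,m_V^2/p^2$. On the other hand, $\mathbb E\,i^2\ge p\,\mathbb E\log^2(1+m_V)$, which is at least a constant times $\mathbb E\,m_V^2$.

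For (13) with $l=1$, bound the relative entropy by $\chi^2$ and apply Pinsker's inequality:
$$\begin{aligned}D(\mu W\|P_V)&\le\log e\sum_vP_V(v)\Big(\sum_{v'}(\mu-P_{V'})(v')\,(\varrho(v',v)-1)\Big)^2\\&\le\frac{\xi\log e}{p}\,\|\mu-P_{V'}\|_1^2\le\frac{2\xi}{p}\,D(\mu\|P_{V'}).\end{aligned}$$
The extension to general $l$ is the tensorization property of [6]. To see it, expand the left side of (13) by the chain rule, and apply the case $l=1$ to the $k$th input conditioned on the first $k-1$ outputs. By convexity, conditioning on the first $k-1$ inputs instead can only increase the resulting terms. They then sum to $c_0I\cdot D(\mu\|P_{V'}^l)$. ∎

**Theorem 2.** Assume (11), and let $\mathcal W$ be any AVCQC.

1. If $nI_n\to\infty$ and $\Delta_n\to+\infty$, then $\tau=0$ and $C(\mathcal W;\mathfrak R)=C^*(\mathcal W)$.
2. If $nI_n\not\to\infty$, or if $nI_n\to\infty$ and $\liminf\Delta_n<0$, then $\tau=\infty$ and $C(\mathcal W;\mathfrak R)=C_d(\mathcal W)$.
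3. If $\sigma_n^2\ge c_1I_n$ for some $c_1>0$ and all large $n$, then the conclusion of 2 holds whenever the hypothesis of 1 fails.

By (12), the assumption in 3 holds whenever $I_n\to0$. It also holds for a fixed source whose information density is not constant. In these cases the theorem determines which of $C_d$ and $C^*$ is obtained for every sequence $(l_n)$.

The necessity of $nI_n\to\infty$ is a strong data processing argument, of the kind used for estimating correlations in [15]. A similar dependence on the strength of the correlation appears in communication complexity [13]. The point of part 1 is that a block of $n$ message bits can be protected as soon as this obstruction disappears.

*Proof:* By Theorem 1 it suffices to compute $\tau$. A disclosure of some of the samples is also a disclosure of all of them, with the same leakage. Adding samples does not increase $\Phi_N$, because passing to marginals does not decrease overlaps. So we may discard samples in part 1, and add samples in parts 2 and 3.

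For $l$ samples, put $\iota:=\log\big(P_{B|A}(B|A)/P_B(B)\big)$. It has mean $lI$ and variance $l\sigma^2\le c_0lI$.

**Hiding the sample among decoys (part 1).** Keep $l:=\min\{l_n,\lceil2\Gamma/I\rceil\}$ samples. Since $\Gamma/I=n\Gamma2^{-\Gamma}$, we have $l=o(n)$. With $\Delta':=\min\{\Delta,\sqrt\Gamma\}\to\infty$, we have $\Gamma+\Delta'\sqrt\Gamma\le lI\le3\Gamma$ for large $n$. Put
$$w:=2^{\Delta'\sqrt\Gamma/4},\qquad r:=\lceil wnI\rceil,\qquad K:=w^2nI.$$
Then $w\to\infty$ and $r/K\to0$. By Chebyshev's inequality,
$$\Pr\{\iota\le\log K\}\le12c_0/\Delta'^2\to0.$$

Let $U=(A^{(1)},\dots,A^{(r)})$ contain $A$ at a uniformly random position, and fresh independent copies of $A$ at the other positions. Then $U$ has the distribution $P_A^r$. For $u=(a^{(1)},\dots,a^{(r)})$,
$$P_u=\frac1r\sum_kP_{B|A}(\cdot|a^{(k)}).$$
By (4), $L(U)\le l\log|\mathcal V'|=o(n)$. We show that $\Phi_{2^n}(U)\to0$.

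Let $\mathcal T_u$ be the set of $b$ with $P_{B|A}(b|a^{(k)})>KP_B(b)$ for some $k$. Then
$$P_B(\mathcal T_u)\le r/K,\qquad\mathbb E\,P_U(\mathcal B\setminus\mathcal T_U)\le\Pr\{\iota\le\log K\}.$$
Fix $\eta\in(0,1)$. For a distribution $Q$, let $\mathcal Z_Q:=\{b:Q(b)>2P_B(b)/\eta\}$, so that $P_B(\mathcal Z_Q)\le\eta/2$. Bounding the minimum by $Q$ on $\mathcal T_u\setminus\mathcal Z_Q$ and by $P_u$ elsewhere gives
$$\operatorname{ov}(P_u,Q)\le P_u(\mathcal Z_Q)+P_u(\mathcal B\setminus\mathcal T_u)+\frac{2r}{\eta K}.\tag{14}$$

Suppose that the event $\Omega:=\{P_U(\mathcal Z_Q)\ge\eta\}$ has positive probability. Let $\mu_k$ be the distribution of $A^{(k)}$ given $\Omega$, and put $\nu:=\frac1r\sum_k\mu_kW^l$. Then $\nu(\mathcal Z_Q)\ge\eta$, so $D(\nu\|P_B)\ge\eta^2/2$ by Pinsker's inequality. Superadditivity of relative entropy with respect to a product measure, (13), and convexity yield
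$$\log\frac1{\Pr\Omega}=D(P_{U|\Omega}\|P_A^r)\ge\sum_kD(\mu_k\|P_A)\ge\frac r{c_0I}D(\nu\|P_B)\ge\frac{w\eta^2}{2c_0}\,n.$$
For large $n$ we thus have $\Pr\Omega\le2^{-2n}$, uniformly in $Q$. A union bound over $2^n$ distributions in (14) gives
$$\Phi_{2^n}(U)\le\eta+2^{-n}+\Pr\{\iota\le\log K\}+\frac{2r}{\eta K}.$$
Since $\eta$ was arbitrary, $(U_n)$ is incompressible and $\tau=0$.

**A source that is too weak (part 2, first case).** Suppose that $nI_n$ is bounded along a subsequence, and let $L(U_n)=O(n)$. By (13) and (4),
$$\mathbb E\,D(P_U\|P_B)\le c_0I\cdot I(U;A)\le c_0I\,L(U)=O(1)$$
along that subsequence. The Bretagnolle–Huber and Jensen inequalities show that $\Phi_1(U)\ge\mathbb E\operatorname{ov}(P_U,P_B)$ stays bounded away from zero there. Hence $\tau=\infty$.

**Too few samples (the remaining cases).** Let $nI_n\to\infty$, and let $\Delta_n\le t$ along a subsequence, to which we restrict attention. Here $t<0$ in part 2, and $t$ is some real number in part 3. Add samples until $l=\lceil(\Gamma+t\sqrt\Gamma)/I\rceil$. Then $lI=\Gamma+t\sqrt\Gamma+O(1)$.

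Fix $\delta>0$ and any disclosure $U$. Put $N_0:=\lfloor\delta n/(l\log|\mathcal V'|)\rfloor$. Since $n/l=2^\Gamma/(lI)$,
$$\log N_0=\Gamma-\log\Gamma+O(1).\tag{15}$$
We use the resolvability method of [16]. Let $\mathcal Q$ consist of all mixtures $Q=\frac1{N_0}\sum_{k=1}^{N_0}P_{B|A}(\cdot|a_k)$. There are at most $|\mathcal V'|^{lN_0}\le2^{\delta n}$ of them.

Given $u$, draw the $a_k$ independently from $P_{A|U=u}$. We use in turn the inequality $\min\{y,z\}\ge yz/(y+z)$, symmetry in the $a_k$, and Jensen's inequality in $a_2,\dots,a_{N_0}$:
$$\mathbb E\operatorname{ov}(P_u,Q)\ge\mathbb E\sum_b\frac{P_{B|A}(b|a_1)P_u(b)}{P_u(b)+Q(b)}\ge\mathbb E\sum_b\frac{P_{B|A}(b|a_1)P_u(b)}{2P_u(b)+P_{B|A}(b|a_1)/N_0}.$$
Averaging over $u$ gives
$$\Phi_{2^{\delta n}}(U)\ge\mathbb E\Big(2+\frac{2^\iota}{N_0}\cdot\frac{P_B(B)}{P_U(B)}\Big)^{-1}.$$
Let $\pi:=\Pr\{\iota\le\log N_0\}$. The ratio $P_B(B)/P_U(B)$ has mean at most one, so it exceeds $2/\pi$ with probability at most $\pi/2$. Therefore
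$$\Phi_{2^{\delta n}}(U)\ge\frac{\pi/2}{2+2/\pi}\ge\frac{\pi^2}8.$$

It remains to bound $\pi$ away from zero. By (15), $\log N_0-\mathbb E\iota=-t\sqrt\Gamma+o(\sqrt\Gamma)$, and the variance of $\iota$ is $O(\Gamma)$. For $t<0$, Cantelli's inequality gives $\liminf\pi>0$. In part 3, the variance is also at least a constant times $\Gamma$, and $l\,\mathbb E|i-I|^3=O(\Gamma)$ by (12). The Berry–Esseen theorem then gives $\liminf\pi>0$ for every $t$. So no sequence of disclosures is incompressible, and $\tau=\infty$. ∎

**Corollary 3.** Assume (11), and let $\mathcal W$ be any AVCQC.

1. With one sample per channel use, or more generally with $l_n\ge n$,
$$C(\mathcal W;\mathfrak R)=\begin{cases}C^*(\mathcal W)&\text{if }nI_n\to\infty,\\ C_d(\mathcal W)&\text{otherwise.}\end{cases}$$
2. Let $I_n=n^{-\alpha+o(1)}$ with $0\le\alpha<1$. The capacity is $C^*(\mathcal W)$ if $\liminf l_nI_n/\log n>1-\alpha$, and it is $C_d(\mathcal W)$ if $\liminf l_nI_n/\log n<1-\alpha$.

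*Proof:* In the first case, $l_nI_n\ge2^{\Gamma_n}$, so $nI_n\to\infty$ implies $\Delta_n\to\infty$. In the second, $\Gamma_n=(1-\alpha+o(1))\log n$. Apply Theorem 2. ∎

The case $\alpha=0$ identifies the best constant in the $O(\log n)$ bound of [11] as $1/I(V';V)$, on every channel with $C_d<C^*$. For perfectly shared bits it gives the threshold $\log n$ of [8]. For $\alpha>0$ the total mutual information needed falls below that threshold. If the error only has to be small, it need not grow at all.

**Corollary 4.** Fix $\mathcal W$, the source alphabets, $p>0$, a rate $R<C^*(\mathcal W)$ and $\epsilon>0$. There are $\gamma$ and $n_0$ such that the following holds for all $n\ge n_0$. For every source with $\min_{v'}P_{V'}(v')\ge p$ and $nI(V';V)\ge\gamma$, there is a code of length $n$ that uses $n$ samples, has rate at least $R$, and has error at most $\epsilon$.

*Proof:* Otherwise there are block lengths $n_1<n_2<\dots$ and sources with $n_kI\ge k$ for which no such code exists. Use the first of these sources at all other block lengths. The resulting sequence has $nI_n\to\infty$, which contradicts Corollary 3. ∎

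### B. Resources with Intermediate Overhead

#### 1. Definition of the Resource

Fix $\tau_0\in(0,\infty)$. Let $m:=\lceil\tau_0n\rceil$, and let $k=k_n\to\infty$ with $k=o(n)$. The sender's share $A$ is uniform on $\mathbb F_2^m$. The receiver's share is $B:=(H,HA)$, where $H$ is an independent uniform $k\times m$ matrix over $\mathbb F_2$. The mutual information $I(A;B)\le k$ may grow arbitrarily slowly.

#### 2. Capacity Results

**Theorem 3.** This resource has overhead $\tau_0$. In particular, if $1<\tau_0<\log q-1$, then
$$C_d(\mathcal W_{q,0})<C(\mathcal W_{q,0};\mathfrak R)<C^*(\mathcal W_{q,0}).$$
So the assumption on the size of $\mathcal A_n$ in Corollary 1 cannot be dropped.

*Proof:* The disclosure $U=A$ has leakage $m$, and $\operatorname{ov}(P_a,P_{a'})=2^{-k}$ for $a\ne a'$. Fix $\eta>0$ and put $h:=\lceil2/\eta\rceil$. Suppose that some $Q$ has overlap at least $\eta$ with $P_{a_1},\dots,P_{a_h}$, for distinct $a_1,\dots,a_h$. The functions $f_j:=\min\{P_{a_j},Q\}$ then satisfy
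$$1\ge\sum_b\max_jf_j(b)\ge\sum_j\sum_bf_j(b)-\sum_{j<j'}\operatorname{ov}(f_j,f_{j'})\ge2-h^22^{-k}.$$
This is impossible for large $n$. Hence $\Phi_N(A)\le\eta+hN2^{-m}$. Taking $N=2^{\tau_0n/2}$ shows that $\tau\le\tau_0$.

Conversely, let $U$ be any disclosure, and let $Q_0$ be the uniform distribution on the pairs $(H,y)$ with $y\in\mathbb F_2^k$. Two distinct vectors have the same image under $H$ with probability $2^{-k}$. As in the leftover hash lemma, this gives $\chi^2(P_u\|Q_0)\le2^k\sum_aP_{A|U}(a|u)^2$. Since $A$ is uniform, (4) yields
$$\mathbb E\,\chi^2(P_U\|Q_0)\le2^{k-m+L(U)}.$$
If $\limsup\frac1nL(U_n)<\tau_0$, the right side tends to zero, and so $\Phi_1(U_n)\to1$. Hence $\tau\ge\tau_0$.

Finally, let $1<\tau_0<\log q-1$. Theorem 1 and (10) give $C_d(\mathcal W_{q,0})=0$ and
$$0<\log q-1-\tau_0\le C(\mathcal W_{q,0};\mathfrak R)\le\log q-\tau_0<\log q-1\le C^*(\mathcal W_{q,0}).\qquad∎$$
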